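\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Order-Optimal Margins for Adaptive Control Barrier Functions in Singularly Perturbed Systems with Non-Lipschitz Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control barrier functions (CBFs) designed on the reduced-order model of a singularly perturbed system are known to protect the full system when the input is rate limited and the CBF inequality carries a sufficient margin. In this paper, we replace the rate limit by an arbitrary bounded concave modulus of continuity $\omega$, allow additional jumps of bounded variation, and determine the order of the margin that is needed. We consider uncertain nonlinear systems that evolve in a compact set and have an exponentially stable boundary layer with time-scale parameter $\eps$. For $C^2$ data and a convex input set, a margin of order $\eps+\eps\int_\eps^\infty\omega(y)^2y^{-2}dy$ suffices. Under a relative-degree-one condition, this reduces to $\eps+\omega(\eps)^2$ for two inputs, and to $\eps$ for one input when $\omega(\eps)$ is small. Polynomial examples show that all three orders are optimal, uniformly in $\omega$ and $\eps$. We also show that, for every such system satisfying an explicit curvature condition at a point of the safety boundary, a margin of order $\eps$ suffices for a fixed modulus vanishing at zero if and only if $\int_0^1\omega(y)^2y^{-2}dy<\infty$. The margins carry over to joint slow-fast constraints and are illustrated on two vehicle models.
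\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{BFs}~\cite{ames} turn a state constraint into a pointwise inequality on the control input, which is usually enforced by projecting a nominal command onto the admissible set. Adaptive versions tighten this inequality to cover parameter errors~\cite{lopez}. Because CBFs are hard to construct in high dimensions, they are often designed on a reduced-order model and then transferred to the plant through a tracking estimate~\cite{molnar,cohen}.

Singularly perturbed systems~\cite{kokotovic} come with a natural reduced-order model, obtained by placing the fast state at its equilibrium. The closest earlier work on this class is that of Krishnamurthy and Khorrami~\cite{kk}, whose setting we adopt. Their Theorem~1 gives slow-state safety, after a boundary-layer transient, for any input that satisfies an adaptive reduced-order CBF inequality and a rate bound $\|\dot u\|\le\overline U$. With linear gains, the margin it requires is of order $\eps(1+\overline U)$. Di Gregorio, Carnevale, and Notarstefano~\cite{dg1,dg2} construct composite barrier functions and invariant sets for differentiable Lipschitz feedback laws, and Dall'Anese~\cite{dallanese} studies safety filters that are themselves implemented on a fast time scale.

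The arguments in~\cite{kk,dg1,dg2} differentiate the input and bound the effect of the fast dynamics by the norm of the tracking error. This leaves two questions. First, optimization-based filters can be H\"older continuous without being Lipschitz~\cite{mestres}, and sampling or estimator resets create jumps. Some regularity is needed, since rapidly oscillating inputs can invalidate the reduced-order model~\cite{gaitsgory}, but these results do not say how much. Second, even for rate-limited inputs, they do not say whether a margin proportional to $\eps\overline U$ is necessary.

We answer both questions for systems with an exponentially stable boundary layer on a compact domain. For $C^2$ data, a convex input set, and inputs with modulus $\omega$, Theorems~\ref{thm:main} and~\ref{thm:sharp} give matching upper and lower bounds on the worst-case margin. The answer depends on the number $m$ of inputs, and the improved bounds for $m\le2$ require relative degree one. Table~\ref{tab:orders} lists special cases. In particular, the order $\eps$ persists for all H\"older exponents above $1/2$, and the dependence on $\overline U$ in~\cite{kk} can be removed for one input and squared for two. Theorem~\ref{thm:every} shows that the threshold at exponent $1/2$ occurs in every system that satisfies a computable curvature condition.

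\begin{table}[h]
\centering
\caption{Order of the CBF margin as $\eps\to0$ under the assumptions of Theorem~\ref{thm:main}. The last three columns are optimal.}
\label{tab:orders}
\begin{tabular}{l|c|ccc}
Input class & Tracking-error bound & $m=1$ & $m=2$ & $m\ge3$\\ \hline
Rate bound $1\le\overline U\le\omega_0/\eps$ & $\eps\overline U$ (as in~\cite{kk}) & $\eps$ & $\eps+(\eps\overline U)^2$ & $\eps\overline U$\\
H\"older, $1/2<a<1$ & $\eps^a$ & $\eps$ & $\eps$ & $\eps$\\
H\"older, $a=1/2$ & $\eps^{1/2}$ & $\eps$ & $\eps$ & $\eps\log(1/\eps)$\\
H\"older, $0<a<1/2$ & $\eps^a$ & $\eps$ & $\eps^{2a}$ & $\eps^{2a}$
\end{tabular}
\end{table}

The proofs rest on two observations. Up to a total derivative and quadratic terms, the loss of safety is $\eps$ times a line integral along the input path. Also, input motion across the boundary of the CBF inequality creates slack that pays for the loss it causes, so only $m-1$ input directions are harmful. Several tools are classical. The corrector in Lemma~\ref{lem:corr} is the leading term of the slow-fast decoupling transformation~\cite{kokotovic}. The line integral is a geometric phase of the kind described in~\cite{kepler}, and related area effects occur in small-mass limits~\cite{friz}. We also use Young's estimate for Stieltjes integrals~\cite{young}, McShane's extension formula~\cite{mcshane}, and Oskolkov's discretization of a modulus of continuity~\cite{oskolkov}.

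\noindent\textbf{Paper Outline:} Section~\ref{sec:prelim} fixes the model and the CBF conditions. Section~\ref{sec:slow} proves that the margins suffice, and Section~\ref{sec:lower} proves that they are necessary. Fast-state constraints are added in Section~\ref{sec:joint}. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} concludes.

\section{System Structure and Preliminaries}
\label{sec:prelim}

\noindent\textbf{System model:}
As in~\cite{kk}, let
\begin{align}
\dot x&=F(x,z,u,\theta):=f(x,z,\theta)+g(x,z,\theta)u,\label{eq:slow}\\
\eps\dot z&=G(x,z,u,\theta):=r(x,z,\theta)+s(x,z,\theta)u,\label{eq:fast}
\end{align}
where $0<\eps\le1$ and $x,z,u,\theta$ belong to compact sets $\cX\subset\R^{n_x}$, $\cZ\subset\R^{n_z}$, $\cU\subset\R^m$, $\Theta\subset\R^{n_\theta}$. Let $D>0$ be the diameter of $\cU$ and let $M_x$ be the maximum of $\|F\|$ over these sets. The constant $\theta$ is unknown. An estimator supplies $\hat\theta(t)\in\Theta$ and a bound $\|\theta-\hat\theta(t)\|\le\beta_\theta(t)$.

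A \emph{trajectory} is an absolutely continuous solution of \eqref{eq:slow}--\eqref{eq:fast} with measurable input, on a finite or infinite interval starting at $t=0$, that stays in $\cX\times\cZ\times\cU$. Confinement to these sets is thus a standing hypothesis, as it is in~\cite{kk}.

\begin{assumption}[Regularity and slow manifold]\label{asm:smooth}
The functions $f,g,r,s$ are $C^1$. There is a $C^1$ function $\phi$ on an open neighborhood of $\cX\times\cU\times\Theta$ with $G(x,\phi(x,u,\theta),u,\theta)=0$.
\end{assumption}

\noindent\textbf{Slow subsystem safety constraint and CBF:}
The slow safe set is $\{h_x\ge0\}$, where $h_x$ is $C^1$. The derivatives of $h_x$ along the full and reduced-order models are
\[
q(x,z,u,\theta)=\nabla h_x(x)^\top F(x,z,u,\theta),\qquad
\bar q(x,u,\theta)=q(x,\phi(x,u,\theta),u,\theta).
\]
The adaptive CBF inequality of~\cite{kk}, with margin $\gamma_x\ge0$, is
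\begin{equation}
\bar q(x,u,\hat\theta)\ge-\alpha_x(h_x(x))+\gamma_x+\sigma_x(x)\beta_\theta(t).
\label{eq:cbf}
\end{equation}
Here $\alpha_x$ is an extended class-$\mathcal K$ function with Lipschitz constant $L_\alpha$ near the origin. Also, $\sigma_x=\sigma_{x0}\|\nabla h_x\|$, where $\sigma_{x0}$ is a Lipschitz constant of the reduced vector field with respect to $\theta$.

We omit $\theta$ from the arguments when it takes its true value, and write $h(t)=h_x(x(t))$. Define the tracking error, the mismatch, and the slack by
\[
e=z-\phi(x,u),\qquad d=q(x,z,u)-\bar q(x,u),\qquad S=\bar q(x,u)+\alpha_x(h)-\gamma_x.
\]
Since $|\bar q(x,u,\theta)-\bar q(x,u,\hat\theta)|\le\sigma_x\beta_\theta$, a trajectory satisfying \eqref{eq:cbf} has
\begin{equation}
\dot h=-\alpha_x(h)+\gamma_x+S+d,\qquad S\ge0.
\label{eq:hdot}
\end{equation}

\noindent\textbf{Fast subsystem safety constraint and CBF:}
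For a $C^1$ function $h_z(x,z)$, the corresponding inequality is
\begin{equation}
\nabla_zh_z^\top G(x,z,u,\hat\theta)\ge-\alpha_z(h_z)+\gamma_z+\sigma_{z0}\|\nabla_zh_z\|\beta_\theta(t),
\label{eq:cbfz}
\end{equation}
where $\alpha_z$ is of extended class $\mathcal K$ and $\sigma_{z0}$ is a Lipschitz constant of $G$ with respect to $\theta$.

\noindent\textbf{Moduli and margins:}
A \emph{modulus} is a concave nondecreasing function $\omega:(0,\infty)\to(0,D]$. It is continuous, and $\omega(y)/y$ is nonincreasing. Set
\begin{equation}
I(\eps)=\int_\eps^\infty\frac{\omega(y)^2}{y^2}\,dy,\qquad
\Gamma_0=\eps+\omega(\eps),\quad\Gamma_1=\eps,\quad\Gamma_2=\eps+\omega(\eps)^2,\quad\Gamma_3=\eps+\eps I(\eps).
\end{equation}
We also write $\omega_\eps(y)=\min\{\omega(y),y\omega(\eps)/\eps\}$. For $y\ge\eps$ we have $\omega(\eps)\le\omega(y)\le\min\{D,y\omega(\eps)/\eps\}$, and therefore
\begin{equation}
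\omega(\eps)^2\le\eps I(\eps)\le2D\omega(\eps),\qquad
\int_0^\infty\frac{\omega_\eps(y)^2}{y^2}\,dy\le2I(\eps).
\label{eq:I}
\end{equation}

\section{Robust Slow-State Safety}
\label{sec:slow}

In this section, only the slow constraint is imposed. The first two assumptions below are used throughout. The remaining two are needed for the smaller margins.

\begin{assumption}[Boundary-layer stability]\label{asm:stab}
There are $c\ge1$ and $\lambda>0$ such that, for each fixed $(x,u,\theta)\in\cX\times\cU\times\Theta$, every solution of $d\zeta/d\tau=G(x,\zeta,u,\theta)$ satisfies
$\|\zeta(\tau)-\phi(x,u,\theta)\|\le ce^{-\lambda\tau}\|\zeta(0)-\phi(x,u,\theta)\|$ for $\tau\ge0$.
\end{assumption}

\begin{assumption}[Input regularity]\label{asm:input}
There are a modulus $\omega$ and a nondecreasing function $V$, which grows by at most $\overline V$ on any interval of length at most one, such that
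\[
\|u(t)-u(t')\|\le\omega(t-t')+V(t)-V(t')\qquad\text{for all }t'<t.
\]
\end{assumption}

A rate bound is the case $\omega(y)=\min\{\overline Uy,D\}$, $V=0$. The function $V$ may be discontinuous, and both $\omega$ and $V$ may depend on $\eps$.

\begin{assumption}[Second-order regularity]\label{asm:c2}
The functions $f,g,r,s,h_x$ are $C^2$, and $\cU$ is convex.
\end{assumption}

\begin{assumption}[Relative degree one]\label{asm:rd}
For each $\theta\in\Theta$ and $x\in\cX$ with $h_x(x)=0$, there is a unit vector $n$ such that $\partial_u\bar q(x,u,\theta)\,n>0$ for all $u\in\cU$.
\end{assumption}

When the reduced model is affine in $u$, Assumption~\ref{asm:rd} is the usual condition that the input coefficient in $\dot h$ does not vanish on the boundary.

Below, $C$ and $O(\cdot)$ denote constants and bounds that depend only on the system, the compact sets, $h_x$, $\alpha_x$, and $\overline V$. They do not depend on $\eps$, $\omega$, $\gamma_x$, $\theta$, the estimator, or the trajectory. We begin with a tracking estimate that does not differentiate the input.

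\begin{lemma}[Tracking error]\label{lem:track}
Under Assumptions~\ref{asm:smooth} and~\ref{asm:stab}, there is $\kappa\in(0,1]$ such that every trajectory satisfies, for $t_0\le t$,
\[
\|e(t)\|\le C\Big[e^{-\kappa(t-t_0)/\eps}\|z(t_0)-\phi(x(t),u(t))\|+\eps+\frac1\eps\int_{t_0}^te^{-\kappa(t-t')/\eps}\|u(t)-u(t')\|\,dt'\Big].
\]
\end{lemma}
\begin{proof}
Fix $t$, put $E(t')=\|z(t')-\phi(x(t),u(t))\|$, and choose $N\ge1$ with $ce^{-\lambda N}\le1/2$. On $[t_0,t]$, the state $z$ solves the fast equation frozen at $(x(t),u(t))$ with an additive disturbance of norm at most $C\delta(t')$, where $\delta(t')=t-t'+\|u(t)-u(t')\|$. Frozen solutions starting in $\cZ$ remain in a fixed ball, on which $G$ is Lipschitz. On any subinterval $[a,b]$ of length at most $N\eps$, Gronwall's inequality therefore gives
\[
E(b)\le ce^{-\lambda(b-a)/\eps}E(a)+\frac C\eps\int_a^b\delta(t')\,dt'.
\]
Divide $[t_0,t]$, starting from $t$, into blocks of length $N\eps$ and one shorter block. Each full block contributes a factor at most $1/2$. Iteration gives the claim with $\kappa=(\log2)/N$, because the term $t-t'$ in $\delta$ contributes $O(\eps)$.
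\end{proof}

Differentiating the estimate in Assumption~\ref{asm:stab} at the equilibrium shows that $\partial_zG$ is Hurwitz on the slow manifold. Under Assumption~\ref{asm:c2}, the implicit function theorem then makes $\phi$ a $C^2$ function. Hence the row vectors
\begin{equation}
\Lambda(x,u)=-\partial_zq\,(\partial_zG)^{-1}\big|_{z=\phi(x,u)},\qquad
B(x,u)=-\Lambda(x,u)\,\partial_u\phi(x,u)
\label{eq:B}
\end{equation}
are $C^1$ on a neighborhood of $\cX\times\cU\times\Theta$.

\begin{lemma}[Mismatch as a line integral]\label{lem:corr}
Let Assumptions~\ref{asm:smooth}, \ref{asm:stab}, and~\ref{asm:c2} hold. For any trajectory, any interval $[t_0,t_1]$ of length at most one, and any Lipschitz function $v:[t_0,t_1]\to\cU$,
\[
\Big|\int_{t_0}^{t_1}\big(d-\eps B(x,v)\dot v\big)dt\Big|\le C\eps+C\int_{t_0}^{t_1}\big(\|e\|^2+\|u-v\|^2+\|\eps\dot v\|^2\big)dt.
\]
\end{lemma}
\begin{proof}
At a fixed time, consider $H(\zeta,u)=q(x,\zeta,u)+\Lambda(x,v)G(x,\zeta,u)$. By \eqref{eq:B}, $\partial_\zeta H$ vanishes at $(\phi(x,v),v)$. Thus $\partial_\zeta H(\zeta,u)=O(\|e\|+\|u-v\|)$ on the segment from $\phi(x,u)$ to $z$, and
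\[
d+\eps\Lambda(x,v)\dot z=H(z,u)-H(\phi(x,u),u)=O(\|e\|^2+\|u-v\|^2).
\]
The function $W=\Lambda(x,v)(z-\phi(x,v))$ is $O(1)$ and satisfies
\[
\eps\dot W=\eps\Lambda(x,v)\dot z+\eps B(x,v)\dot v+O\big(\eps+\|\eps\dot v\|\,\|z-\phi(x,v)\|\big).
\]
Eliminate $\eps\Lambda\dot z$, use $\|z-\phi(x,v)\|\le\|e\|+C\|u-v\|$, and integrate.
\end{proof}

The next lemma is a form of Young's estimate~\cite{young}. We include its proof because the dependence on $\eta$ is needed later.

\begin{lemma}[Young's estimate]\label{lem:young}
Let $T=t_1-t_0>0$ and $\eta>0$. Let $w$ be absolutely continuous on $[t_0,t_1]$, and let $b$ be row-vector valued. Suppose that, for $t'<t$,
\[
\|w(t)-w(t')\|\le\varpi(t-t')+Y(t)-Y(t'),\qquad
\|b(t)-b(t')\|\le\eta\|w(t)-w(t')\|+L(t-t'),
\]
where $\varpi\ge0$ is nondecreasing and $Y$ is continuous and nondecreasing with total increment $\overline Y$. Then
\[
\Big|\int_{t_0}^{t_1}(b(t)-b(t_0))\dot w\,dt\Big|\le8\eta T\int_0^\infty\frac{\varpi(y)^2}{y^2}dy+8\eta\overline Y^2+\frac{L^2T^2}{2\eta}.
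\]
\end{lemma}
\begin{proof}
Partition the interval into $2^k$ pieces on which $t/T+Y(t)/\overline Y$ has equal increments, omitting the second term if $\overline Y=0$. Let $\Sigma_k$ be the left-endpoint Stieltjes sum for $\int b\,dw$. Then $\Sigma_0=b(t_0)(w(t_1)-w(t_0))$ and $\Sigma_k\to\int b\dot w\,dt$. A piece of level $k+1$ has length at most $y_k=2^{-k}T$, and $w$ changes on it by at most $o_k=\varpi(y_k)+2^{-k}\overline Y$. The difference $\Sigma_{k+1}-\Sigma_k$ is a sum of $2^k$ products of an increment of $b$ and an increment of $w$, so
\[
|\Sigma_{k+1}-\Sigma_k|\le2^k(\eta o_k+Ly_k)o_k\le2^{k+1}\eta o_k^2+2^{-k}L^2T^2/(4\eta).
\]
Sum over $k\ge0$, using $o_k^2\le2\varpi(y_k)^2+2\cdot4^{-k}\overline Y^2$ and $2^k\varpi(y_k)^2\le2T\int_{y_k}^{2y_k}\varpi(y)^2y^{-2}dy$.
\end{proof}

We distinguish four cases. Assumptions~\ref{asm:smooth}--\ref{asm:input} hold in all of them, and $\omega_0>0$ is a constant supplied by the next lemma.
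\begin{itemize}
\item Case $j=0$: there is no further hypothesis.
\item Case $j=1$: Assumptions~\ref{asm:c2} and~\ref{asm:rd} hold, $m=1$, and $\omega(\eps)\le\omega_0$.
\item Case $j=2$: Assumptions~\ref{asm:c2} and~\ref{asm:rd} hold, and $m\le2$.
\item Case $j=3$: Assumption~\ref{asm:c2} holds, and $m$ is arbitrary.
\end{itemize}

\begin{lemma}[Accumulated loss]\label{lem:loss}
There are constants $h_0,\omega_0,K_0>0$ with the following property. In Case $j$, if a trajectory satisfies \eqref{eq:cbf} and $|h|\le h_0$ on an interval $[t_0,t_1]$ of length $T$, then
\begin{equation}
\int_{t_0}^{t_1}(S+d)\,dt\ge-K_0(\eps+T\,\Gamma_j).
\label{eq:loss}
\end{equation}
\end{lemma}
\begin{proof}
\emph{Localization.}
It suffices to treat $T\le T_0$ for a constant $T_0\in(0,1]$. Indeed, a longer interval splits into at most $1+T/T_0$ such pieces, and $\Gamma_j\ge\eps$. Choose $h_0$ so that $\alpha_x$ is $L_\alpha$-Lipschitz on $[-h_0,h_0]$. Under Assumption~\ref{asm:rd}, the function $\max_{\|n\|=1}\min_{u\in\cU}\partial_u\bar q\,n$ of $(x,\theta)$ is continuous, and it is positive where $h_x=0$. By compactness and $\|\dot x\|\le M_x$, we can choose $h_0$, $T_0$, and $\mu>0$ so that each piece admits a single unit vector $n$ with
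\begin{equation}
\partial_u\bar q(x(t),u')\,n\ge\mu\qquad\text{for all }t\in[t_0,t_1],\ u'\in\cU.
\label{eq:n}
\end{equation}
Extend $u$ and $V$ to $t<t_0$ by their values at $t_0$. Integrals without limits are over $[t_0,t_1]$.

\emph{Case $j=0$.}
Define
\[
R(t)=e^{-\kappa(t-t_0)/\eps}+\eps+\frac1\eps\int_{t_0}^te^{-\kappa(t-t')/\eps}\|u(t)-u(t')\|\,dt'.
\]
Then $\eps\le R\le C$, and Lemma~\ref{lem:track} gives $\|e\|\le CR$. We have $\omega(y)\le(1+y/\eps)\omega(\eps)$ and $\int(V(t)-V(t-y))\,dt\le y\overline V$. Assumption~\ref{asm:input} therefore gives $R\le C\omega(\eps)+p$ for a function $p\ge0$ with $\int p\le C\eps$. Since $R$ is bounded,
\begin{equation}
\int R\le C\big(\eps+T\omega(\eps)\big),\qquad
\int R^2\le C\Big(\eps+\omega(\eps)\int R\Big)\le C\big(\eps+T\omega(\eps)^2\big).
\label{eq:R}
\end{equation}
As $|d|\le C\|e\|$ and $S\ge0$, the first bound proves \eqref{eq:loss} for $j=0$.

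\emph{Smoothing the input.}
In the other cases, set $v(t)=\int_0^\infty e^{-y}u(t-\eps y)\,dy$. Then $v\in\cU$ by convexity, $\eps\dot v=u-v$ almost everywhere, and $\|u-v\|\le CR$ because $\kappa\le1$. Lemma~\ref{lem:corr} yields
\begin{equation}
\int d\ge\eps\int B(x,v)\dot v-C\eps-C\int R^2.
\label{eq:base}
\end{equation}

\emph{Case $j=3$.}
Let $Y(t)=\int_0^\infty e^{-y}V(t-\eps y)\,dy$. This function is nondecreasing, its total increment is at most $\overline V$, and $\eps\dot Y=V-Y$. Averaging Assumption~\ref{asm:input} gives $\|v(t)-v(t')\|\le\omega(t-t')+Y(t)-Y(t')$. Jensen's inequality gives $\|\dot v\|\le\omega(\eps)/\eps+\dot Y$. Hence Lemma~\ref{lem:young} applies with $w=v$, $b=B(x,v)$, $\varpi=\omega_\eps$, and $\eta=L=C$. By \eqref{eq:I}, $|\int B\dot v|\le C(1+TI(\eps))$. Together with \eqref{eq:R}, \eqref{eq:base}, and $\omega(\eps)^2\le\eps I(\eps)$, this proves \eqref{eq:loss}.

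\emph{The slack controls one input direction.}
Now let $m\le2$ and let \eqref{eq:n} hold. Use orthonormal input coordinates $(u_1,u_2)$ whose first axis is $n$, omitting $u_2$ if $m=1$. If $u_1(t)\ge u_1(t')$, integration of $\partial_u\bar q$ along the segment from $u(t')$ to $u(t)$ gives
\[
S(t)-S(t')\ge\mu\big(u_1(t)-u_1(t')\big)-C\big(|u_2(t)-u_2(t')|+|t-t'|\big).
\]
Since $S\ge0$, there is a constant $L$ such that, for all $t,t'\in[t_0,t_1]$,
\begin{equation}
u_1(t)-u_1(t')\le S(t)/\mu+L\big(|u_2(t)-u_2(t')|+|t-t'|\big).
\label{eq:slack}
\end{equation}

\emph{One input.}
The function $P(x,v)=\int_{u(t_0)}^vB(x,y)\,dy$ is $O(1)$ and has $\dot P=B\dot v+O(1)$. Thus $\int B\dot v=O(1)$, and \eqref{eq:R}--\eqref{eq:base} prove Case $j=2$ for $m=1$. Moreover, \eqref{eq:slack} gives $|u(t)-u(t')|\le C(S(t)+S(t')+|t-t'|)$. Inserting this into the definition of $R$ shows that $\int R\le C(\eps+\int S)$. The middle bound in \eqref{eq:R} then gives
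\[
\int(S+d)\ge\big(1-C\omega(\eps)\big)\int S-C\eps.
\]
This proves Case $j=1$ with $\omega_0=\min\{D,1/C\}$.

\emph{Two inputs.}
Define on $\R^2$ the Lipschitz function
\[
\psi_0(t,y)=\inf_{t'\in[t_0,t_1]}\big\{u_1(t')+L(|y-u_2(t')|+|t-t'|)\big\}.
\]
By \eqref{eq:slack}, $0\le u_1(t)-\psi_0(t,u_2(t))\le S(t)/\mu$. Extend $(t,u')\mapsto B(x(t),u')$ to a bounded Lipschitz function $\tilde B$ on $\R\times\R^2$ by projecting onto $[t_0,t_1]\times\cU$. Let $\psi$ and $b=(b_1,b_2)$ be mollifications, at scale $\eps$, of $\psi_0(t,y)$ and $\tilde B(t,(\psi_0(t,y),y))$. They are smooth, differ from the original functions by $O(\eps)$, and have $O(1)$ first derivatives. With $\chi(t)=v_1-\psi(t,v_2)$, we obtain
\begin{equation}
|\chi|+\|B(x,v)-b(t,v_2)\|\le C(S+R).
\label{eq:chi}
\end{equation}
Put $y_0=u_2(t_0)$ and $P(t,y)=\int_{y_0}^y(b_1\partial_y\psi+b_2)\,dy'$. Integration by parts removes the mixed derivative of $\psi$ from $\partial_tP$:
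\[
\partial_tP=\big[b_1\partial_t\psi\big]_{y_0}^y+\int_{y_0}^y\big(\partial_tb_1\,\partial_y\psi-\partial_yb_1\,\partial_t\psi+\partial_tb_2\big)dy'.
\]
Hence $P$ and $\partial_tP$ are $O(1)$ for $|y-y_0|\le D$. The function $\Pi(t)=P(t,v_2)+b_1(t,v_2)\chi$ is also $O(1)$. In its derivative, the two terms $b_1\partial_y\psi\,\dot v_2$ cancel, leaving
\[
\dot\Pi=b(t,v_2)\dot v+O(1+|\chi|\,\|\dot v\|).
\]
By \eqref{eq:chi} and $\|\eps\dot v\|\le CR$,
\[
|\eps B(x,v)\dot v-\eps\dot\Pi|\le C(\eps+SR+R^2)\le S+C'(\eps+R^2).
\]
The last step uses $CR\le1+C^2R^2/4$ and $0\le S\le\max(\bar q+\alpha_x(h_x))$. Substitution into \eqref{eq:base} gives $\int(S+d)\ge-C\eps-C\int R^2$, and \eqref{eq:R} completes Case $j=2$.
\end{proof}

We can now state the main result.

\begin{theorem}[Slow-state safety]\label{thm:main}
There are $K,\eps_0>0$, depending only on the system, the compact sets, $h_x$, $\alpha_x$, and $\overline V$, such that the following holds in each Case $j\in\{0,1,2,3\}$. Let $\eps\le\eps_0$, and consider a trajectory with $h_x(x(0))\ge0$ that satisfies \eqref{eq:cbf} at all times.
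\begin{enumerate}
\item[(i)] If $\gamma_x\ge K\Gamma_j$, then
\begin{equation}
h_x(x(t))\ge\min\big\{0,\ h_x(x(0))-K\eps+\gamma_xt/2\big\}\qquad\text{for all }t\ge0.
\label{eq:main}
\end{equation}
In particular, $h_x\ge-K\eps$ always, $h_x\ge0$ for $t\ge2K\eps/\gamma_x$, and $h_x\ge0$ for all $t\ge0$ if $h_x(x(0))\ge K\eps$.
\item[(ii)] Suppose $\alpha_x(y)\le\kappa_hy$ for some $\kappa_h>0$ and all $y<0$ near zero, as holds for linear $\alpha_x$. Then $h_x(x(t))\ge-K\Gamma_j$ for all $t\ge0$ and every $\gamma_x\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\eps_0\le1$ with $K_0\eps_0<h_0$, and $K\ge2K_0(1+L_\alpha)$. By \eqref{eq:hdot} and Lemma~\ref{lem:loss}, on any interval $[t_0,t]$ where $|h|\le h_0$,
\begin{equation}
h(t)\ge h(t_0)-K_0\eps+\int_{t_0}^t\big(\gamma_x-\alpha_x(h)-K_0\Gamma_j\big)dt'.
\label{eq:int}
\end{equation}

For (i), the integrand is at least $\gamma_x/2$ wherever $h\le K_0\eps$. Suppose that $h\ge-h_0$ on $[0,t]$ and that $h(t)<0$. If $h$ takes the value $K_0\eps$ on $[0,t]$, then \eqref{eq:int}, applied from the last such time, gives $h(t)\ge0$, a contradiction. Thus $h<K_0\eps$ on $[0,t]$, and \eqref{eq:int} with $t_0=0$ gives $h(t)\ge h(0)-K_0\eps+\gamma_xt/2$. This lower bound exceeds $-h_0$, so $h$ never reaches $-h_0$, and \eqref{eq:main} follows.

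For (ii), reduce $h_0$ and $\eps_0$ so that $\alpha_x(y)\le\kappa_hy$ on $[-h_0,0]$. Let $\ell=K_0\Gamma_j/\kappa_h$. The integrand is nonnegative wherever $-h_0\le h\le-\ell$. If $\ell+K_0\eps<h_0$, apply \eqref{eq:int} from the last time at which $h=-\ell$. As before, this gives $h\ge-\ell-K_0\eps$ at all times. Otherwise, $\Gamma_j$ is bounded below by a positive constant, and the claim holds because $h_x$ is bounded on $\cX$. In both cases it suffices to enlarge $K$.
\end{proof}

\begin{remark}
For a rate-limited input, $\Gamma_0\le\eps(1+\overline U)$. Case $j=0$ therefore contains \cite[Theorem~1]{kk} up to the values of the constants, with a transient of length $O(\eps)$ at fixed $\gamma_x$. Cases $j=1,2,3$ give the remaining columns of Table~\ref{tab:orders}. The controller is unchanged, since $v$ is used only in the analysis. The proofs also apply to $F$ and $G$ that are not affine in $u$, provided they have the stated smoothness in all arguments.
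\end{remark}

For the usual projection filter, Assumption~\ref{asm:input} can be deduced from strict feasibility.

\begin{corollary}[Projection filter]\label{cor:qp}
Let Assumptions~\ref{asm:smooth}, \ref{asm:stab}, and~\ref{asm:c2} hold, with $\bar q$ concave in $u$ and $\alpha_x$ locally Lipschitz. Along a trajectory, let $u(t)$ be the point of $\cU$ closest to $u_{\rm nom}(t)$ among those satisfying \eqref{eq:cbf}. Suppose that $u_{\rm nom},\hat\theta,\beta_\theta$ are bounded and Lipschitz in $t$, and that \eqref{eq:cbf} remains feasible when $\gamma_x$ is increased by $\bar\gamma>0$, all with constants independent of $\eps$. Then, for small $\eps$, the margin required in Theorem~\ref{thm:main}(i) is $O(\eps\log(1/\eps))$. It is $O(\eps)$ if also $m\le2$ and Assumption~\ref{asm:rd} holds. The implied constants depend on these additional data.
\end{corollary}
\begin{proof}
Both sides of \eqref{eq:cbf} are Lipschitz in $t$, uniformly over $\cU$. Hence a point feasible at time $t$ violates the inequality at time $t'$ by at most $\delta=C|t-t'|$. By concavity, moving it a fraction $\delta/(\delta+\bar\gamma)$ toward a point with slack $\bar\gamma$ restores feasibility. The two feasible sets thus have Hausdorff distance $\Delta\le D\delta/\bar\gamma$.

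We now use the classical square-root estimate for projections~\cite{daniel}. The projections $p,p'$ of a point $a$ onto these sets satisfy $(a-p)^\top(p'-p)\le\|a-p\|\Delta$, and likewise with $p$ and $p'$ exchanged. Adding gives $\|p-p'\|^2\le(\|a-p\|+\|a-p'\|)\Delta$. Projection is also nonexpansive in $a$. Therefore Assumption~\ref{asm:input} holds with $\omega(y)=\min\{C\sqrt y,D\}$ and $V=0$, for which $\Gamma_2=O(\eps)$ and $\Gamma_3=O(\eps\log(1/\eps))$.
\end{proof}

\section{Necessity of the Margins}
\label{sec:lower}

We next show that the margins cannot be reduced in order, even with a known parameter ($\hat\theta=\theta$, $\beta_\theta=0$) and with $V=0$. We identify $\R^2$ with $\mathbb C$ and write $w^*$ for the complex conjugate. The frequencies of the following test signal are chosen as in~\cite{oskolkov}.

\begin{lemma}[Test signal]\label{lem:test}
For every modulus $\omega$ and every $\ell>0$, there is a finite sum $w_\ell(t)=\sum_ka_ke^{it/y_k}$, with $a_k>0$, $y_0=\ell$, and $y_{k+1}\ge4y_k$, such that
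\[
\sum_ka_k\le\frac D3,\qquad|w_\ell(t+y)-w_\ell(t)|\le\omega_\ell(y)\quad(y>0),\qquad\sum_k\frac{a_k^2}{y_k}\ge\frac{I(\ell)}{288}.
\]
\end{lemma}
\begin{proof}
Let $y_{k+1}$ be the smallest $y$ with $\omega(y)\ge2\omega(y_k)$ and $\omega(y)/y\le\omega(y_k)/(2y_k)$. Then $y_{k+1}\ge4y_k$. Since $\omega$ is bounded, the construction stops at some $y_N$, and $\omega<2\omega(y_N)$ everywhere. Put $a_k=\omega(y_k)/6$. Summing geometric series gives $\sum a_k\le D/3$, $|\dot w_\ell|\le\omega(\ell)/(3\ell)$, and
\[
|w_\ell(t+y)-w_\ell(t)|\le2\sum_{y_k\le y}a_k+y\sum_{y_k>y}\frac{a_k}{y_k}\le\frac{4\omega(y)+2\omega(y)}6.
\]
This proves the first two claims.

At $y_{k+1}$, at least one of the defining inequalities is an equality. The integral of $\omega(y)^2/y^2$ over $[y_k,y_{k+1}]$ is at most $4\omega(y_k)^2/y_k$ if the first is an equality, and at most $4\omega(y_{k+1})^2/y_{k+1}$ if the second is. The integral over $[y_N,\infty)$ is at most $4\omega(y_N)^2/y_N$. Each index is used at most twice, so $I(\ell)\le8\sum_k\omega(y_k)^2/y_k$.
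\end{proof}

\begin{theorem}[Optimality for every modulus]\label{thm:sharp}
For each $m\ge1$, there is a polynomial system with $m$ inputs and $\alpha_x(y)=y$ that satisfies Assumptions~\ref{asm:smooth}, \ref{asm:stab}, \ref{asm:c2}, and~\ref{asm:rd} and has the following property. Let $\omega$ be any modulus, let $\eps\in(0,1]$, and put $\Gamma=\Gamma_{\min\{m,3\}}$. If $\gamma_x\le\Gamma/2000$, then some trajectory satisfying \eqref{eq:cbf} and Assumption~\ref{asm:input} with $V=0$ goes from $h_x=1$ to $h_x=-\Gamma/2000$.
\end{theorem}
\begin{proof}
Let $x_1,z_2,z_3\in\R$ and $x_2,z_1,z_4\in\mathbb C$. Write $w=u_2+iu_3$, with absent inputs set to zero. Take $h_x=x_1$ and
\begin{equation}
\begin{gathered}
\dot x_1=u_1-\im(z_1^*x_2)-z_3^2-\im(z_4^*w),\qquad\dot x_2=ix_2,\\
\eps\dot z_1=x_2-z_1,\quad\eps\dot z_2=u_2-z_2,\quad\eps\dot z_3=u_2-z_2-z_3,\quad\eps\dot z_4=w-z_4.
\end{gathered}
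\label{eq:hard}
\end{equation}
Let $\cU$ be the unit ball, $\cX=\{|x_1|,|x_2|\le1\}$, and $\cZ=\{\max_k|z_k|\le2\}$. The fast subsystem is linear and Hurwitz, with $\phi=(x_2,u_2,0,w)$ and $\bar q=u_1$. Hence the four assumptions hold. Also, $D=2$ and $\Gamma\le5$.

Choose $x_2=e^{it}$ and $u_1\equiv\Gamma/1000$. If $m=2$, choose $u_2=\frac14\omega(\eps)\sin(t/\eps)$. If $m\ge3$, choose $w=w_\eps$ from Lemma~\ref{lem:test} and set any further inputs to zero. In each case, $u$ takes values in $\cU$ and has modulus $\omega$. Let $z$ be the steady-state response, which lies in $\cZ$.

The response of $\eps\dot\zeta=ae^{it/y}-\zeta$ is $\zeta=ae^{it/y}/(1+i\eps/y)$, and products of distinct frequencies have zero time average. Denoting time averages by $\langle\cdot\rangle$, we find
\[
\langle\im(z_1^*x_2)\rangle=\frac\eps{1+\eps^2}\ge\frac\eps2,\qquad
\langle z_3^2\rangle=\frac{\omega(\eps)^2}{128}\quad(m=2),
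\]
\[
\langle\im(z_4^*w)\rangle=\sum_k\frac{a_k^2\,\eps/y_k}{1+\eps^2/y_k^2}\ge\frac{\eps I(\eps)}{576}\quad(m\ge3).
\]
For $m\le2$ we have $\im(z_4^*w)=0$, and $z_3^2\ge0$ always. Thus $\langle\dot x_1\rangle\le\Gamma/1000-\Gamma/576<0$, and the solution with $x_1(0)=1$ reaches $-\Gamma/2000$ at a first time. Keep the part of this solution between that time and the last preceding visit to $x_1=1$, and shift time so that it starts at zero. This part stays in $\cX$ and satisfies $u_1+x_1\ge\Gamma/2000\ge\gamma_x$, which is \eqref{eq:cbf}.
\end{proof}

\begin{remark}
Two variants of \eqref{eq:hard} explain the extra hypotheses. For $m=2$, replace $z_3^2$ by the $C^1$ function $|z_3|^{1+a}$ with $0<a<1$. Its average is of order $\omega(\eps)^{1+a}$, so the power of $\omega(\eps)$ in $\Gamma_0$ cannot be raised for $C^1$ data. For $m=1$, drive $z_2$ and $z_3$ by $u_1$ and replace $z_3^2$ by $100z_3^2$. The input $u_1=\frac12+\frac14\sin(t/\eps)$ gives $\langle\dot x_1\rangle\le\frac12-\frac{100}{128}<0$, so the margin $\gamma_x=1/8$ fails for every $\eps$. The smallness of $\omega(\eps)$ in Case $j=1$ therefore cannot be dropped.
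\end{remark}

Theorem~\ref{thm:sharp} concerns a worst-case plant. For a given plant, the relevant quantity is the curvature
\[
\Omega(\xi_1,\xi_2)=\partial_{\xi_1}(B\xi_2)-\partial_{\xi_2}(B\xi_1),
\]
where $\partial_\xi$ is the derivative with respect to $u$ in the constant direction $\xi$.

\begin{theorem}[Exact threshold for a given system]\label{thm:every}
Let Assumptions~\ref{asm:smooth}, \ref{asm:stab}, and~\ref{asm:c2} hold, with $\theta$ known. Let $x_0$, $\phi(x_0,u_0)$, and $u_0$ be interior points of $\cX$, $\cZ$, and $\cU$. Suppose that, at $(x_0,u_0)$,
\[
h_x=0,\qquad\bar q=0,\qquad\partial_u\bar q\ne0,\qquad\Omega(\xi_1,\xi_2)\ne0\ \text{ for some }\xi_1,\xi_2\in\ker\partial_u\bar q.
\]
Fix a modulus with $\omega(0+)=0$ and $\int_0^1\omega(y)^2y^{-2}dy=\infty$. Then there are $c_*,t_*>0$ with the following property. For all sufficiently small $\eps$ and all $\gamma_x\le c_*\Gamma_3$, some trajectory starts at $x_0$ on the slow manifold, satisfies \eqref{eq:cbf} and Assumption~\ref{asm:input} with $V=0$, and reaches $h_x=-c_*\Gamma_3$ at a time $t\ge t_*$.

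Consequently, for any fixed modulus with $\omega(0+)=0$, a margin of order $\eps$ can guarantee $h_x\ge-O(\eps)$ for all such inputs and all safe initial states if and only if $\int_0^1\omega(y)^2y^{-2}dy<\infty$.
\end{theorem}
\begin{proof}
\emph{Coordinates on a level set.}
Order $\xi_1,\xi_2$ so that $\Omega:=\Omega(\xi_1,\xi_2)<0$, and pick $n$ with $\partial_u\bar q\,n\ne0$ at $(x_0,u_0)$. For $(x,w,\nu)\in\R^{n_x}\times\R^2\times\R$ near $(x_0,0,0)$, the implicit function theorem gives a $C^1$ map
\[
\Upsilon(x,w,\nu)=u_0+w_1\xi_1+w_2\xi_2+\psi(x,w,\nu)n,\qquad\bar q(x,\Upsilon)=\nu,
\]
with $\psi(x_0,0,0)=0$. Its derivatives $\partial_{w_k}\Upsilon=\xi_k-n(\partial_u\bar q\,\xi_k)/(\partial_u\bar q\,n)$ are also $C^1$, and they equal $\xi_k$ at the base point. Thus $b=B(x,\Upsilon)\partial_w\Upsilon$ is $C^1$. Let $M_{kl}=\partial b_k/\partial w_l$ at the base point. By symmetry of the second derivatives of $\Upsilon$, we have $M_{21}-M_{12}=\Omega$. For any $\eta>0$, the remainder $b-(Mw)^\top$ is $\eta$-Lipschitz in $w$ on a sufficiently small product of balls $\mathcal N_\eta$ around the base point.

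\emph{The trajectory.}
We will choose $\eta$ and $N\ge1$ first, then small $\delta,T\in(0,1]$, and finally small $\eps$ and $\nu>0$. The constants $C$ are independent of these choices, while $C_\eta$ may depend on $\eta$. Apply
\[
u=\Upsilon(x,w(t),\nu),\qquad w=\delta w_{N\eps},\qquad x(0)=x_0,\qquad z(0)=\phi(x_0,u(0)).
\]
As long as the solution stays in $\cX\times\cZ\times\cU$ and $(x,w,\nu)\in\mathcal N_\eta$, Lemmas~\ref{lem:test} and~\ref{lem:track} give
\begin{equation}
\|\eps\dot u\|+\|e\|\le C\big(\eps+\delta\omega(N\eps)/N\big).
\label{eq:small}
\end{equation}
Also, $\|x-x_0\|\le M_xT$ and $|w|\le\delta D$ on $[0,T]$. For small $\delta,T,\eps,\nu$, these bounds prevent an exit before time $T$.

The input satisfies $\|u(t+y)-u(t)\|\le Cy+C\delta\omega(y)$. Divergence of the integral forces $\omega(y)/y\to\infty$ as $y\to0$. Hence, for small $\delta$ and $T$, the input has modulus $\omega$ on $[0,T]$.

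\emph{The loss.}
Write $J=\delta^2TI(N\eps)$. We have $\dot h=\nu+d$ and $B\dot u=b\dot w+O(1)$. Lemma~\ref{lem:corr} with $v=u$, together with \eqref{eq:small} and $\omega(N\eps)^2\le N\eps I(N\eps)$, gives
\[
h(T)\le\nu T+\eps\int_0^Tb\dot w\,dt+C\eps+C\eps J/N.
\]
By Lemma~\ref{lem:young} and \eqref{eq:I}, the remainder $b-(Mw)^\top$ contributes at most $16\eta J+C_\eta$ to the integral. The symmetric part of $M$ contributes a total derivative, whose integral is $O(1)$. The antisymmetric part contributes $\frac\Omega2\int_0^T\im(w^*\dot w)\,dt$, where
\[
\im(w^*\dot w)=\delta^2\sum_{k,l}\frac{a_ka_l}{y_k}\cos\Big(\frac t{y_k}-\frac t{y_l}\Big).
\]
Because $y_{k+1}\ge4y_k$, each term with $k\ne l$ has an integral of absolute value at most $\frac43a_ka_l$. Lemma~\ref{lem:test} then gives $\int_0^T\im(w^*\dot w)\,dt\ge J/288-C$. Therefore,
\[
h(T)\le\nu T+C_\eta\eps-\eps J\Big(\frac{|\Omega|}{576}-16\eta-\frac CN\Big).
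\]
Choose $\eta$ and $N$ so that the parenthesis is positive. A change of variables and monotonicity of $\omega$ give $I(N\eps)\ge I(\eps)/N$. Hence $h(T)\le\nu T+C_\eta\eps-4c_1T\eps I(\eps)$ for some $c_1>0$ independent of $\eps$ and $\nu$.

Set $\nu=c_1\Gamma_3$, which tends to zero by \eqref{eq:I}. Since $I(\eps)\to\infty$, we obtain $h(T)\le-\nu T$ for small $\eps$. Let $c_*=c_1\min\{1/2,T,1/(2L_\alpha)\}$, and stop the trajectory when $h$ first equals $-c_*\Gamma_3$. Until then, $\gamma_x-\alpha_x(h)\le\nu=\bar q$, so \eqref{eq:cbf} holds. Applying \eqref{eq:int} with $j=3$ from the last zero of $h$ shows that the stopping time is at least $c_*/K_0-\eps/\Gamma_3$. This exceeds $t_*=c_*/(2K_0)$ for small $\eps$.

Finally, if the integral diverges, then $\Gamma_3/\eps\to\infty$, so no margin of order $\eps$ suffices. If it converges, then $\Gamma_3/\eps$ is bounded and Theorem~\ref{thm:main}(i) applies.
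\end{proof}

\section{Joint Slow-Fast Safety}
\label{sec:joint}

We now impose both constraints. The treatment of the fast constraint is that of \cite[Theorem~2]{kk}, and the improvement comes from the slow constraint. Let $K_z$ bound $\|\partial_xh_z\|$ on $\cX\times\cZ$.

\begin{theorem}[Joint slow-fast safety]\label{thm:joint}
In Case $j$, let $\eps\le\eps_0$, $\gamma_x\ge K\Gamma_j$, and $\gamma_z\ge\eps K_zM_x$. Consider a trajectory that satisfies \eqref{eq:cbf} and \eqref{eq:cbfz} at all times and starts with $h_x\ge0$ and $h_z\ge0$. Then \eqref{eq:main} holds and $h_z(x(t),z(t))\ge0$ for all $t\ge0$. In particular, both constraints hold at all times if $h_x(x(0))\ge K\eps$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} gives \eqref{eq:main}. From \eqref{eq:cbfz} and the bound on the parameter error,
\[
\eps\dot h_z\ge-\alpha_z(h_z)+\gamma_z-\eps K_zM_x\ge-\alpha_z(h_z)
\]
almost everywhere. Thus $h_z$ is increasing on every interval where it is negative, so it cannot become negative.
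\end{proof}

\begin{remark}
A filter that enforces \eqref{eq:cbfz} depends on $z$ and may vary on the fast time scale. Corollary~\ref{cor:qp} does not cover such a filter. Assumption~\ref{asm:input} must be checked or enforced for it, as must the rate bound in~\cite{kk}. Unlike a rate bound, Assumption~\ref{asm:input} admits arbitrarily fast corrections whose variation per unit time is bounded.
\end{remark}

\section{Examples}
\label{sec:examples}

We consider two vehicles with fast actuators $\eps\dot z_k=\theta_k(u_k-z_k)$ and uncertain bandwidths $\theta_k\in[1,2]$. In both, $\phi=u$, and Assumptions~\ref{asm:smooth}, \ref{asm:stab}, and~\ref{asm:c2} hold. We take $\cX$ and $\cZ$ to be large balls centered at the origin.

\subsection{Example 1: Planar vehicle with speed and heading lags}
Let $\dot x=z_1[\cos z_2,\ \sin z_2]^\top$ and $\cU=[1,2]\times[-\pi/4,\pi/4]$.

\noindent\emph{Safety constraint:} The vehicle must stay on one side of a wall, with $h_x=x_2$.

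\noindent\emph{Verification of assumptions:} Here $\bar q=u_1\sin u_2$ and $\partial\bar q/\partial u_2\ge1/\sqrt2$ on $\cU$, so Assumption~\ref{asm:rd} holds.

\noindent\emph{Resulting margin:} Case $j=2$ applies. Commands with rates up to $\overline U=\eps^{-1/2}$ need only a margin of order $\eps$. For the same commands, the tracking-error bound requires a margin of order $\eps^{1/2}$.

\subsection{Example 2: Aerial vehicle with speed, heading, and climb lags}
Let $\dot x=z_1[\cos z_2\cos z_3,\ \sin z_2\cos z_3,\ \sin z_3]^\top$ and $\cU=[1,2]\times[-\pi/4,\pi/4]^2$.

\noindent\emph{Safety constraint:} The vehicle must stay above a slope, with $h_x=x_2+x_3$.

\noindent\emph{Verification of assumptions:} With $p=\sin u_2\cos u_3+\sin u_3$, we have $\bar q=u_1p$, and \eqref{eq:B} gives
\[
B=-\big[\,p/\theta_1,\ \ u_1\partial_{u_2}p/\theta_2,\ \ u_1\partial_{u_3}p/\theta_3\,\big].
\]
At $x_0=0$ and $u_0=(3/2,0,0)$, we have $h_x=\bar q=0$ and $\partial_u\bar q=(0,3/2,3/2)$. Its kernel contains $\xi_1=(1,0,0)$ and $\xi_2=(0,-1,1)$, and $\Omega(\xi_1,\xi_2)=1/\theta_2-1/\theta_3$.

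\noindent\emph{Resulting margin:} Theorem~\ref{thm:every} applies whenever the heading and climb bandwidths differ, even if both are known. For commands with modulus $\min\{y^a,D\}$, a margin of order $\eps$ suffices if $1/2<a\le1$. The necessary and sufficient order is $\eps\log(1/\eps)$ if $a=1/2$, and $\eps^{2a}$ if $0<a<1/2$.

\section{Conclusion}
\label{sec:conclusion}
The input rate bound in adaptive reduced-order CBF design was replaced by an arbitrary modulus of continuity together with a term of bounded variation. For $C^2$ systems with a convex input set and an exponentially stable boundary layer, two main results were shown: (i) the worst-case margin has order $\Gamma_3$ for three or more inputs and, under relative degree one, order $\Gamma_2$ for two inputs and order $\eps$ for one input with small $\omega(\eps)$; (ii) under the curvature condition of Theorem~\ref{thm:every}, convergence of $\int_0^1\omega(y)^2y^{-2}dy$ is the exact condition for a margin of order $\eps$. Open topics include optimal constants, constraints of higher relative degree, and conditions under which filters that depend on the fast state satisfy Assumption~\ref{asm:input}.

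\end{document}
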